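\documentclass[conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\sloppy
\title{The Value of a Trusted Node in Secure $(n,n-1,n-1)$ Distributed Storage Systems with Exact Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $(n,k,d)$ distributed storage systems with $k=d=n-1$ and exact repair, facing a Type-II adversary who reads the data downloaded in the repair of $l$ nodes. We ask what is gained when some nodes are \emph{trusted}, meaning that their repair cannot be wiretapped. With one trusted node, $\binom{k}{l}$ secrecy constraints remain. Tandon, Amuru, Clancy and Buehrer suggested that this many constraints already force the secrecy capacity.

Our main result, for one trusted node and all $1\le l<k$, is the optimal tradeoff among the storage of an exposed node, the storage of the trusted node, and the total bandwidth used to repair an exposed node. The trusted node must be exactly repairable, but its download is not charged. The converse covers nonlinear codes. When all nodes have equal storage and bandwidth is unlimited, trusting one node increases the capacity if and only if $(t^2-t+1)l+t-1<k<t^2l+t$ for some integer $t\ge2$. The suggestion therefore fails for the $(6,5,5)$ system with $l=1$, and for every $l$ it fails on a set of values of $k$ of density at least $1/2$. For any number of trusted nodes, again with equal storage and unlimited bandwidth, we find the capacity to within the size of one node. We find it exactly when $l=1$ or when sufficiently many nodes are trusted.
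\end{abstract}

\section{Introduction}
An $(n,k,d)$ distributed storage system (DSS) spreads a file over $n$ nodes of size $\alpha$. Any $k$ nodes recover the file, and a lost node is rebuilt from $\beta$ symbols sent by each of $d$ helpers. Dimakis \emph{et al.} \cite{Dimakis} found the tradeoff between $\alpha$ and $\beta$ when the new node may differ from the lost one. Under \emph{exact} repair the tradeoff is strictly worse \cite{Tian433}. For $k=d=n-1$ it was recently settled by Tian \cite{Tian26}, who proved that the layered codes of \cite{Layered} are optimal among all codes.

Secrecy in a DSS was first studied in \cite{Pawar}, and secure codes at the minimum bandwidth (MBR) point were given in \cite{SRK}. Following Tandon \emph{et al.} \cite{TACB}, an adversary is of Type I if it reads the contents of $l$ nodes, and of Type II if it reads everything downloaded to repair them. In \cite{TACB} the MBR point was shown to be the only efficient Type-II point for small systems and for the $(n,n-1,n-1)$-DSS with $l=n-2$. Shao \emph{et al.} \cite{Shao} constructed secure layered codes and found a second corner point for the $(7,6,6)$-DSS with $l=1$. Ye \emph{et al.} \cite{Ye} proved that, for $k=d=n-1$, there is a single corner point exactly when $k\le4l+1$. Elmahdy \emph{et al.} \cite{EKM} attained the points of \cite{Shao} for every $n>d=k$.

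These works allow any node to be wiretapped. The $(n,n-1,n-1)$ converse in \cite{TACB}, however, uses only the $\binom kl$ wiretap sets contained in one fixed set of $k$ nodes. Its authors state the belief that $\binom kl$ constraints are enough in general \cite[Sec.~IV]{TACB}. Read in the way that converse uses them, this belief has an operational meaning: moving one of the $n$ nodes to a site where its repair cannot be observed should gain nothing. Wiretap sets confined to the systematic nodes appear in \cite{Rawat,Goparaju}, in the study of minimum storage codes. To our knowledge, the effect of such a restriction on the optimal tradeoff has not been examined. What is a trusted node worth?

As an example, take the $(6,5,5)$-DSS with $l=1$. If every node can be wiretapped, the file size is at most $2\alpha$ \cite{Ye}. Now let node $0$ be trusted and let nodes $1,\dots,5$ be exposed. For each of the ten pairs $\{i,j\}$ of exposed nodes, place seven symbols as in Table~\ref{tab:example}. Every node stores $\alpha=20$ symbols and can be repaired exactly. The repair of an exposed node involves four pairs, so $6\cdot7=42$ symbols stay hidden. After standard precoding, the system securely stores a file of size $42>2\alpha$.

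\begin{table}[h]
\centering
\caption{Symbols placed for the pair $\{i,j\}$ in a $(6,5,5)$-DSS with trusted node $0$.}
\label{tab:example}
\begin{tabular}{|c|c|c|}\hline
node $i$ & node $j$ & node $0$\\ \hline
$a_1,a_2,c_1,c_2,c_3$ & $b_1,b_2,c_1,c_2,c_3$ & $a_1+b_1,\ a_2+b_2$\\ \hline
\end{tabular}
\end{table}

This code turns out to store the largest possible file for its node size. The gain is also not monotone in $n$: with $l=1$ it disappears for $n=7,\dots,10$ and returns for $n=11,12$. Our contributions, all for $k=d=n-1$, are the following.
\begin{enumerate}
\item For one trusted node of any size and every $1\le l<k$, we characterize the tradeoff among exposed storage, trusted storage and the total repair bandwidth of an exposed node.
\item For equal storage and unlimited bandwidth, we determine all $(k,l)$ for which the $\binom kl$ constraints suffice. When $l=1$ or $k\le3l+1$, we decide this for the whole $(\alpha,\beta)$-tradeoff of \cite{TACB}.
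\item For $m>l$ exposed and $s$ trusted nodes, with equal storage and unlimited bandwidth, we give a formula that is always within $\alpha$ of the capacity. It is exact if $s\le1$, if $l=1$, or if $s$ is at least an explicit threshold of about $2\sqrt{m/l}$.
\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the theorems. The main converse is proved in Section~\ref{sec:converse} and the codes are described in Section~\ref{sec:ach}. Section~\ref{sec:concl} lists what remains open, and the Appendix contains the remaining proofs.

\section{System Model}\label{sec:model}
Throughout, $k=d=n-1$ and all random variables are finite. The file $F$ is uniform, and the encoder may use private randomness. Node $i$ stores $W_i$ and sends $S_{ij}$ when node $j$ is repaired. Write $W$ for the contents of all nodes, $S_j=(S_{ij})_{i\ne j}$, and $S_L=(S_j)_{j\in L}$. We require
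\begin{align}
H\big(F\,|\,(W_i)_{i\ne j}\big)=0,\qquad H(S_{ij}|W_i)=0,\qquad H(W_j|S_j)=0
\end{align}
for every node $j$ and every $i\neq j$.

\subsection{Adversarial Model}
Nodes $1,\dots,m$ are \emph{exposed}. The other $s=n-m$ nodes form the \emph{trusted} set $G$. For a fixed $l$ with $1\le l<m$, secrecy means
\begin{align}
I(F;S_L)=0\qquad\text{for all }L\subseteq\{1,\dots,m\},\ |L|=l.\label{eq:secrecy}
\end{align}
The adversary does see what a trusted node sends to a wiretapped node. Since $F$ is a function of $W$, each such $L$ satisfies
\begin{align}
H(F)=H(F|S_L)\le H(W|S_L).\label{eq:basic}
\end{align}
The case $m=n$ is the Type-II problem of \cite{TACB}. In the case $m=k$ we call the trusted node $0$.

\subsection{Resources and Capacities}
For given budgets, the capacity is the supremum of $H(F)/c$ over all $c>0$ and all codes that meet the budgets multiplied by $c$. We use two sets of budgets.
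\begin{itemize}
\item $\cB_m(\alpha,\beta)$ is the capacity under the budgets of \cite{TACB}: $H(W_i)\le\alpha$ and $H(S_{ij})\le\beta$ for all nodes. Every $\beta\ge\alpha$ is equivalent to $\beta=\infty$.
\item For $m=k$, $\cB^{T}(\alpha,\alpha_0,\gamma)$ is the capacity under $H(W_0)\le\alpha_0$ and, for each exposed $j$, $H(W_j)\le\alpha$ and $\sum_{i\ne j}H(S_{ij})\le\gamma$. The download may be split unevenly among the helpers, and the repair of node $0$ is not charged.
\end{itemize}
In particular, $\cB^T(\alpha,\alpha,\infty)=\cB_k(\alpha,\infty)$.

A \emph{block of type} $(e,u)$, where $u\in\{0,s\}$, is a single parity-check codeword with one symbol on each of $e$ exposed and $u$ trusted nodes. Define
\begin{align}
q_e=\binom{m-e}{l}\Big/\binom ml,\qquad f(e,u)=(e+u-1)\,q_e .
\end{align}
Such a block has $e+u-1$ free symbols, and it avoids a uniformly random wiretap set with probability $q_e$.

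\section{Main Results}\label{sec:results}
\begin{Theo}\label{thm:region}
For the $(n,n-1,n-1)$-DSS with one trusted node and $1\le l<k$,
\begin{align}
\cB^T(\alpha,\alpha_0,\gamma)=\max\sum_{e=1}^{k}\sum_{u=0}^{1}\omega_{e,u}\,f(e,u),
\end{align}
where the maximum is over all $\omega_{e,u}\ge0$ with
\begin{align}
\sum\omega_{e,u}\,e\le k\alpha,\qquad\sum\omega_{e,u}\,u\le\alpha_0,\qquad\sum\omega_{e,u}\,e(e+u-1)\le k\gamma.\label{eq:LP}
\end{align}
\end{Theo}

The converse is in Section~\ref{sec:converse}. It shows that every code, linear or not, is matched by a mixture of three consecutive types from the list $(1,0),(1,1),(2,0),(2,1),\dots$

For $l=n-2$ the theorem gives $\cB^T=\min(\alpha,\alpha_0/(n-1),\gamma)$. Thus the factor $n-1$ found in \cite{TACB} can be removed from all exposed nodes, but the trusted node must still pay it. For general $l$, the Type-I value $(k-l)\alpha$ is reached exactly when $\alpha_0\ge k\alpha$ and $\gamma\ge\alpha$, because only the type $(1,1)$ attains the largest ratio $f(e,u)/e=q_1$.

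\begin{Theo}\label{thm:belief}
Consider the $(n,n-1,n-1)$-DSS with $1\le l<k$, and compute $q_e$ with $m=k$.
\begin{enumerate}
\item[(a)] If $(t^2-t+1)l+t-1<k<t^2l+t$ for some integer $t\ge2$, then
\begin{align}
\cB_k(\alpha,\infty)&=\Big(1+\frac{k(t-1)}t\Big)q_t\,\alpha,\label{eq:value}\\
\cB_k(\alpha,\infty)-\cB_n(\alpha,\infty)&=\frac{q_{t-1}}{t}\Big(1-\frac{(t^2-t+1)l}{k-t+1}\Big)\alpha,\label{eq:gap}
\end{align}
and this difference is positive for $\alpha>0$.
\item[(b)] Otherwise $\cB_k(\alpha,\infty)=\cB_n(\alpha,\infty)$. If in addition $l=1$ or $k\le3l+1$, then $\cB_k(\alpha,\beta)=\cB_n(\alpha,\beta)$ for all $\beta$.
\end{enumerate}
\end{Theo}

For $l=1$, the $\binom kl$ constraints therefore determine the whole tradeoff unless $t^2<k<t^2+t$ for some $t$, that is, unless $k\in\{5,10,11,17,18,19,\dots\}$. In general the $t$th interval in (a) contains $(t-1)l$ integers, and consecutive right endpoints are $(2t-1)l+1$ apart. Hence case (a) has density $1/2$. The gain is modest, being less than $\alpha/t$. It does change the shape of the tradeoff: for $3l+1<k\le4l+1$, the MBR point is the only efficient point when all nodes are exposed \cite{Ye}, and it ceases to be so when one node is trusted.

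For several trusted nodes, let $r$ be the least integer $r\ge2$ with $m<r^2l+r$, and put
\begin{align}
\lambda=\frac{r-1}{r}\,q_r,\qquad\mu=\max_{0\le e\le m}\big[f(e,s)-\lambda e\big].
\end{align}

\begin{Theo}\label{thm:many}
For the $(n,n-1,n-1)$-DSS with $m$ exposed nodes, $s=n-m\ge0$ trusted nodes and $1\le l<m$,
\begin{align}
(m\lambda+s-1)\alpha\le(m\lambda+\mu)\alpha\le\cB_m(\alpha,\infty)\le(m\lambda+s)\alpha.\label{eq:sandwich}
\end{align}
Moreover, $\cB_m(\alpha,\infty)=(m\lambda+\mu)\alpha$ if $s\le1$, if $l=1$, or if $s\ge2r$. In the last case $\mu=s-1$.
\end{Theo}

So once $s\ge2r$, mixing the two kinds of node gains nothing. It is optimal to use a single parity check on the trusted nodes and a layered code on the exposed nodes. Theorems~\ref{thm:belief} and~\ref{thm:many} are proved in the Appendix.

\begin{remark}
{\em With $\alpha_0=0$ and $\gamma=(k-1)\beta$, Theorem~\ref{thm:region} shows that the codes of \cite{Shao} are optimal for the fully exposed $(k,k-1,k-1)$-DSS. By restriction to $d+1$ nodes, the same follows for the Type-II determinant codes, as asked in \cite[Remark~4]{EKM}.}
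\end{remark}

\section{Converse Proof of Theorem~\ref{thm:region} and the Ideas behind It}\label{sec:converse}
In a code made of blocks, each wiretap destroys the blocks that meet the wiretapped node. Large blocks use storage well, while small blocks survive. We track three entropies of an arbitrary code as the wiretaps are placed one at a time, and compare them with those of a mixture of three block types.

Two ideas are borrowed. Lemma~\ref{lem:order} is Tian's conditional-copy argument \cite{Tian26} (see also \cite{ZY}), carried out while keeping the joint repair terms of Duursma's bound \cite{Duursma}. Applying such an inequality after each wiretap follows Ye \emph{et al.} \cite[Lemma~1]{Ye}, who used the case $t=2$ for symmetric codes. The codes here are not symmetric, and the trusted nodes need their own inequalities. We allow any $s\ge1$, since the Appendix uses the same lemmas.

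\subsection{Repair Systems}
A \emph{repair system of order $N$} consists of $N$ exposed nodes, $s$ trusted nodes and side information $U$, such that
\begin{align}
H(S_{ij}|W_i)=0,\qquad H(W_j|S_j,U)=0\qquad\text{for all nodes }i\ne j.\label{eq:system}
\end{align}
When $s=1$ we also require that $W_0$ be a function of $U$ and the messages $S_{0j}$. The \emph{state} of the system is $(A,Z,M)$, where
\begin{align*}
A=\sum_{j=1}^NH(W_j|U),\qquad Z=\sum_{i\in G}H(W_i|U),\qquad M=H(W|U).
\end{align*}
We also use three measures of the traffic into exposed nodes:
\begin{align*}
P=\sum_{j=1}^N\ \sum_{i\notin G,\,i\ne j}H(S_{ij}|U),\qquad Q=\sum_{j=1}^N\sum_{i\in G}H(S_{ij}|U),\qquad D=\sum_{j=1}^NH(S_j|U).
\end{align*}
For $s=1$, the extra requirement gives $Z\le Q$.

\begin{Lem}\label{lem:order}
Order any collection of nodes satisfying \eqref{eq:system}, and let $S_{<j,j}=(S_{ij})_{i<j}$. For every integer $t\ge0$,
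\begin{align}
\binom{t+1}2H(W|U)\le\binom t2\sum_iH(W_i|U)+\sum_jH(S_{<j,j}|W_{>j},U).
\end{align}
\end{Lem}
\begin{IEEEproof}
Write the claim as $\binom{t+1}2M\le\binom t2\Sigma+T$. It is trivial for $t=0$. Let $t\ge1$, and assume it for $t-1$ and all side information.

Given $(W,U)$, draw the variables $Y_i$ independently, each from the conditional law of $W_{>i}$ given $(W_i,U)$. Then $(W_i,Y_i,U)$ has the law of $(W_i,W_{>i},U)$. Let $\Sigma',M',T'$ be the three quantities with $U$ replaced by $(U,Y)$. We have
\begin{align*}
\Sigma'&\le\sum_iH(W_i|Y_i,U)=\sum_iH(W_i|W_{>i},U)=M,\\
M-M'&=I(W;Y|U)\le\sum_iI(W_i;Y_i|U)=\Sigma-M .
\end{align*}
For each $j$,
\begin{align*}
H(S_{<j,j}|W_{>j},U,Y)&\le\sum_{i<j}H(S_{ij}|Y_i,U)=\sum_{i<j}H(S_{ij}|W_{>i},U)\\
&\stackrel{(a)}\le H(S_{<j,j}|W_{\ge j},U)\stackrel{(b)}=H(S_{<j,j}|W_{>j},U)-H(W_j|W_{>j},U).
\end{align*}
Here $(a)$ is the chain rule, since $W_{>i}$ determines $W_{\ge j}$ and every $S_{i'j}$ with $i<i'<j$. Step $(b)$ holds since $(S_{<j,j},W_{>j},U)$ determines $W_j$. Summing over $j$ gives $T'\le T-M$. The induction hypothesis now yields
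$\binom t2(2M-\Sigma)\le\binom{t-1}2M+T-M$,
and the claim follows from $2\binom t2-\binom{t-1}2+1=\binom{t+1}2$.
\end{IEEEproof}

A \emph{form} is a linear function $V=xA+zZ+yM$ of the state. Its value on a type is $V(e,u)=xe+zu+y(e+u-1)$. For integers $t\ge1$ and $0\le w\le s$, define the form
\begin{align}
\Psi_{t,w}=\binom{t+1}2\Big(M-\frac{s-w}sZ\Big)-\binom t2\Big(A+\frac wsZ\Big)-\binom w2\frac Zs .
\end{align}
For $u\in\{0,s\}$ and $p=e+wu/s$, its value is $tp-\binom{t+1}2-\binom w2u/s$. Since $tp-\binom{t+1}2=\binom p2$ for $p\in\{t,t+1\}$, we get
\begin{align}
\Psi_{t,w}(e,u)=\binom e2+\frac{weu}s\qquad\text{whenever }e+\frac{wu}s\in\{t,t+1\}.\label{eq:tight}
\end{align}

\begin{Lem}\label{lem:psi}
Every repair system satisfies
\begin{align}
\Psi_{t,w}&\le\frac P2+\frac wsQ,\label{eq:PQ}\\
\Psi_{t,w}+\Psi_{t',w'}&\le D\qquad\text{if }w+w'\le s.\label{eq:D}
\end{align}
\end{Lem}
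\begin{IEEEproof}
Order $G$ uniformly at random and let $G'$ be its first $w$ nodes. Move the nodes of $G\setminus G'$ into the side information. Apply Lemma~\ref{lem:order} to the nodes of $G'$ followed by $1,\dots,N$, and take expectations.

The joint entropy is at least $M-(s-w)Z/s$ on average. The sum of node entropies is at most $A+wZ/s$ on average. There are $\binom w2$ forward messages inside $G'$, each of average entropy at most $Z/s$. Hence
\begin{align}
\Psi_{t,w}\le\E\sum_{j=1}^NH\big(X_j\,|\,W_{j+1},\dots,W_N,W_{G\setminus G'},U\big),\label{eq:oneorder}
\end{align}
where $X_j$ collects the messages to $j$ from $G'\cup\{1,\dots,j-1\}$. The right side is at most $wQ/s+\sum_{1\le i<j\le N}H(S_{ij}|U)$. Averaging this with the same bound for the reversed order of the exposed nodes gives \eqref{eq:PQ}.

For \eqref{eq:D}, write \eqref{eq:oneorder} for $(t',w')$ using the last $w'$ nodes $G''$ of $G$ and the order $N,\dots,1$. Let $X'_j$ be the corresponding messages. Since $G'\cap G''=\emptyset$, the conditioning variables $(W_1,\dots,W_{j-1},W_{G\setminus G''})$ determine $X_j$. The two terms for node $j$ therefore sum to at most $H(X_j|U)+H(X'_j|X_j,U)\le H(S_j|U)$.
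\end{IEEEproof}

\subsection{One Wiretap at a Time}
Put $h=m-l\ge1$. Call a form \emph{$j$-valid} if, for every repair system of order $h+j$, it is an upper bound on the average of $H(W|S_L,U)$ over the $j$-sets $L$ of exposed nodes. The form $M$ is $0$-valid, and convex combinations of $j$-valid forms are $j$-valid.

A \emph{cell} with parameter $t\ge1$ is one of the following triples of types:
\begin{align*}
s=1:&\qquad\tau_{2t-1}=\{(t,0),(t,1),(t+1,0)\},\qquad\tau_{2t}=\{(t,1),(t+1,0),(t+1,1)\};\\
s\ge2t:&\qquad\tau'_t=\{(t,0),(t+1,0),(0,s)\}.
\end{align*}
A form is \emph{admissible} for a cell if $x,z,y\ge0$ and the following side condition holds: none for $\tau_1$; $z\le2x$ for $\tau_i$ with $i\ge2$; and $x\le z$ for $\tau'_t$.

\begin{Lem}\label{lem:step}
Let $V$ be $(j-1)$-valid and admissible for a cell $\tau$, and let $N=h+j$. There is a $j$-valid form $V'$ whose coefficient of $M$ is at most that of $V$, and which satisfies $V'(e,u)=(1-e/N)V(e,u)$ on $\tau$.
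\end{Lem}
\begin{IEEEproof}
In a system of order $N$, choose an exposed node $v$ uniformly, delete it, and append $S_v$ to $U$. The new side information determines $W_v$ and all messages into and out of $v$. So the result is a repair system of order $N-1$. We have $H(W_i|U,S_v)\le H(W_i|U)-H(S_{iv}|U)$ and $H(W|U,S_v)=M-H(S_v|U)$. The new state $(A',Z',M')$ therefore satisfies
\begin{align}
\E A'\le A-\frac{A+P}N,\qquad\E Z'\le Z-\frac QN,\qquad\E M'=M-\frac DN.\label{eq:drop}
\end{align}
Consequently $V'=V-(xA+\Lambda)/N$ is $j$-valid for any form $\Lambda$ that is always at most $xP+zQ+yD$. Choose
\begin{align*}
\Lambda=\begin{cases}
2x\Psi_{1,0}+zZ+y(\Psi_{1,0}+\Psi_{1,1}),&\tau=\tau_1,\\
(2x-z)\Psi_{t,0}+z\Psi_{t,1}+y(\Psi_{t,0}+\Psi_{t,1}),&\tau=\tau_{2t-1},\ t\ge2,\\
(2x-z)\Psi_{t,0}+z\Psi_{t+1,1}+y(\Psi_{t,0}+\Psi_{t+1,1}),&\tau=\tau_{2t},\\
2x\Psi_{t,t}+2y\Psi_{t,t},&\tau=\tau'_t.
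\end{cases}
\end{align*}
The required bound follows term by term from Lemma~\ref{lem:psi} and admissibility. The first line also uses $Z\le Q$, and the last uses $2t\le s$. In each line the coefficient of $M$ is nonnegative.

By \eqref{eq:tight}, and since $u=eu$ on $\tau_1$, every type in $\tau$ has
$\Lambda(e,u)=xe(e-1)+zeu+ye(e+u-1)$.
Thus $xe+\Lambda(e,u)=eV(e,u)$, which gives the stated value of $V'$.
\end{IEEEproof}

Iterating the lemma leads to the functions
\begin{align*}
g_j(e)=\prod_{N=h+1}^{h+j}\Big(1-\frac eN\Big),\qquad f_j(e,u)=(e+u-1)g_j(e),
\end{align*}
for which $g_l(e)=q_e$ and $f_l=f$ when $e\le m$. Fix a cell $\tau$ with parameter $t\le h$. Then $g=g_j(t)$ lies in $(0,1]$, and $g_j(t+1)=(1-\epsilon)g$ with $\epsilon=j/(h+j-t)$. We take $\epsilon=0$ for $j=0$. Note that $\epsilon$ is nondecreasing in $j$. Substitution shows that the form $V^\tau_j$ of Table~\ref{tab:forms} agrees with $f_j$ on $\tau$. It is the only such form, because the three vectors $(e,u,e+u-1)$ of a cell are linearly independent.

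\begin{table}[h]
\centering
\caption{Coefficients of $V_j^\tau=xA+zZ+yM$.}
\label{tab:forms}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
$\tau$ & $\kappa$ & $x$ & $z$ & $y$\\ \hline
$\tau_{2t-1}$ & $t^2$ & $t(t-1)\epsilon g$ & $t^2\epsilon g$ & $(1-\kappa\epsilon)g$\\ \hline
$\tau_{2t}$ & $t^2+t+1$ & $t^2\epsilon g$ & $t(t+1)\epsilon g$ & $(1-\kappa\epsilon)g$\\ \hline
$\tau'_t$ & $t^2$ & $t(t-1)\epsilon g$ & $(1-y)(s-1)/s$ & $(1-\kappa\epsilon)g$\\ \hline
\end{tabular}
\end{table}

Each of these forms has $x,z\ge0$ and meets the side condition of its cell. In the last row this follows from $1-y\ge t^2\epsilon g$ and $(s-1)/s\ge(t-1)/t$. Only the sign of $y$ is in question. Call a cell \emph{good} if
\begin{align}
\kappa l+t\le m.\label{eq:good}
\end{align}
A good cell has $t\le h$. For a cell with $t\le h$, condition \eqref{eq:good} says exactly that $y\ge0$ at $j=l$, and hence at every $j\le l$. The left side of \eqref{eq:good} increases along each of the two families, and the first cell of each family is good.

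\begin{Lem}\label{lem:valid}
Let $\tau$ be a good cell.
\begin{enumerate}
\item[(a)] $V^\tau_j$ is $j$-valid for $0\le j\le l$.
\item[(b)] Suppose the next cell $\tau^+$ of the same family exists and is not good. Then some $l$-valid form $xA+zZ$ with $x,z\ge0$ agrees with $f$ on the two types in $\tau\cap\tau^+$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
Part (a) follows by applying Lemma~\ref{lem:step} repeatedly to $V_0^\tau=M$.

For (b), if $\tau$ meets \eqref{eq:good} with equality, take $V_l^\tau$. Otherwise $h\ge t+1$, so Table~\ref{tab:forms} applies to $\tau^+$ as well. Let $j_0\le l$ be the first index at which $V_j^{\tau^+}$ has $y<0$. This coefficient stays negative for $j\ge j_0$.

For $j_0\le j\le l$, let $V_j^*$ be the convex combination of $V_j^\tau$ and $V_j^{\tau^+}$ with $y=0$. It agrees with $f_j$ on $\tau\cap\tau^+$. It is the only form with $y=0$ that does so, because the two vectors $(e,u)$ are linearly independent. It is admissible for $\tau$, because both of its constituents have $x,z\ge0$ and meet the side condition of $\tau$.

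We show by induction that $V_j^*$ is $j$-valid. The forms $V_j^{\tau^+}$ with $j<j_0$ are admissible for $\tau^+$. By Lemma~\ref{lem:step}, $V_{j_0}^{\tau^+}$ is $j_0$-valid, and so is $V^*_{j_0}$. Now let $j>j_0$, and apply Lemma~\ref{lem:step} to $V^*_{j-1}$ and $\tau$. This gives a $j$-valid form with $y\le0$ that agrees with $f_j$ on $\tau\cap\tau^+$. Some convex combination of this form and $V_j^\tau$ has $y=0$, and by uniqueness it equals $V_j^*$.
\end{IEEEproof}

\subsection{Completing the Converse}
Let $m=k$, and take a code meeting the budgets $(\alpha,\alpha_0,\gamma)$. Replace $W_0$ by $(S_{01},\dots,S_{0k})$. This does not increase $H(W_0)$, and \eqref{eq:basic} still holds because the exposed nodes determine $F$. With $U$ constant we obtain a repair system of order $k$ in which $A\le k\alpha$, $Z\le\alpha_0$ and $D\le k\gamma$. By \eqref{eq:basic}, every $l$-valid form is an upper bound on $H(F)$.

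Put $R=A+Z-M$. Each node is a function of the others, so $R\ge H(W_i)$ for every $i$. Also $M\ge Z$. Hence $Z\le R\le A\le kR$. If $R=0$, then $H(F)=0$. Otherwise $(A/R,Z/R)$ lies in $[1,k]\times[0,1]$, which is the union of the triangles spanned by $\tau_1,\dots,\tau_{2k-2}$. So there are a cell $\tau$ and weights $\omega_{e,u}\ge0$, supported on $\tau$, with
\begin{align}
(A,Z,M)=\sum\omega_{e,u}\,(e,u,e+u-1).
\end{align}
Let $t$ be the parameter of $\tau$. Put $t'=t$ if $\tau=\tau_{2t-1}$, and $t'=t+1$ if $\tau=\tau_{2t}$. By \eqref{eq:tight} and \eqref{eq:D},
\begin{align}
\sum\omega_{e,u}\,e(e+u-1)=\Psi_{t,0}+\Psi_{t',1}\le D\le k\gamma.\label{eq:bw}
\end{align}
Thus $\omega$ satisfies \eqref{eq:LP}. If $\tau$ is good, Lemma~\ref{lem:valid}(a) gives $H(F)\le V_l^\tau=\sum\omega_{e,u}f(e,u)$, as required.

If $\tau$ is not good, let $\tau_i$ be the last good cell. Lemma~\ref{lem:valid}(b) gives $H(F)\le xA+zZ$ for a form that agrees with $f$ on $\tau_i\cap\tau_{i+1}$. It suffices to find feasible weights $\omega'$ on these two types with the same totals $A$ and $Z$, since their objective value is then $xA+zZ$. There are two cases.
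\begin{itemize}
\item $\tau_i\cap\tau_{i+1}=\{(a,0),(a,1)\}$. Every type in $\tau$ has $e\ge a$, so $A\ge aZ$. Take $\omega'_{a,1}=Z$ and $\omega'_{a,0}=(A-aZ)/a$. The bandwidth sum is $(a-1)A+aZ$. It is at most that in \eqref{eq:bw}, since $(a-1)e+au\le e(e+u-1)$ on $\tau$.
\item $\tau_i\cap\tau_{i+1}=\{(a,1),(a+1,0)\}$. Every type in $\tau$ has $e+u\ge a+1$, so again $A\ge aZ$. Take $\omega'_{a,1}=Z$ and $\omega'_{a+1,0}=(A-aZ)/(a+1)$. The bandwidth sum is $aA$, and $ae\le e(e+u-1)$ on $\tau$.
\end{itemize}
This proves the converse part of Theorem~\ref{thm:region}.

\section{Achievability Proofs}\label{sec:ach}
We use the secure layered construction of \cite{Layered,Shao}, with multiplicities that depend on the block type. Take weights $\omega_{e,u}\ge0$. After approximating from below and scaling, we may assume that $\omega_{e,u}$ is an integer multiple of $\binom me$. Place $\omega_{e,u}/\binom me$ blocks of type $(e,u)$ on each $e$-set of exposed nodes. The symbols of a block sum to zero, and a lost symbol is repaired by downloading the rest of its block. Any $n-1$ nodes determine all blocks.

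An exposed node stores $\sum\omega_{e,u}\,e/m$ symbols and downloads $\sum\omega_{e,u}\,e(e+u-1)/m$ symbols. A trusted node stores $\sum_e\omega_{e,s}$ symbols. For every wiretap set $L$, the blocks that avoid $L$ contain exactly $\cB=\sum\omega_{e,u}f(e,u)$ free symbols.

Secrecy follows by coset coding \cite{OW}. Let $X$ be the vector of all $K$ free symbols, over a field with at least $K$ elements. Let $\mathbf H$ be a $\cB\times K$ Vandermonde matrix with distinct evaluation points. The encoder draws $X$ uniformly from the solutions of $\mathbf HX=F$, so $X$ is uniform. The view $S_L$ is a function of $K-\cB$ coordinates of $X$. The other $\cB$ columns of $\mathbf H$ form an invertible matrix, so $F$ is uniform given those coordinates. Hence \eqref{eq:secrecy} holds with a file of size $\cB$. For $s=1$ this completes the proof of Theorem~\ref{thm:region}.

For equal storage, take $\alpha$ blocks of type $(a,s)$ and $(m-a)\alpha/b$ blocks of type $(b,0)$, where $0\le a\le m$ and $2\le b\le m$. Every node stores $\alpha$ symbols, and the file size is $\alpha\,C(a,b)$, where
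\begin{align}
C(a,b)=f(a,s)+(m-a)\frac{b-1}b\,q_b.\label{eq:Cab}
\end{align}
Taking $b=r$ and the best $a$ gives $(m\lambda+\mu)\alpha$. The choice $e=0$ shows that $\mu\ge s-1$. These are the lower bounds in \eqref{eq:sandwich}.

\begin{remark}\label{rem:sym}
{\em For $s=1$ and $a=b-1$, this code places equally many blocks on every $b$-set of the $n$ nodes. It is the symmetric code of \cite{Shao} with layer size $b$, and it is secure against all $\binom nl$ wiretap sets. The code of Table~\ref{tab:example} has $a=b=2$ instead.}
\end{remark}

\section{Conclusion}\label{sec:concl}
For $k=d=n-1$ we have found the Type-II secrecy capacity with one trusted node, as a function of the two storage sizes and the total download of an exposed node. With equal storage and unlimited bandwidth, the $\binom kl$ constraints of \cite{TACB} are sufficient and insufficient on alternating intervals of $k$.

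Three questions are not settled here. We have not determined $\cB_k(\alpha,\beta)$ for every per-link budget $\beta$, beyond the cases in Theorem~\ref{thm:belief}(b). For $l\ge2$ and $2\le s<2r$, Theorem~\ref{thm:many} leaves a gap of at most $\alpha$. Trusted nodes in systems with $k<d$ or $n>d+1$ also remain to be studied.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:many}: Several Trusted Nodes}
Let $\lambda_e=(e-1)q_e/e$. For $2\le e<m$, the identity $q_{e+1}=q_e\,(1-l/(m-e))$ gives
\begin{align}
\lambda_{e+1}-\lambda_e=\frac{q_e\,(m-e^2l-e)}{e(e+1)(m-e)}.\label{eq:lam}
\end{align}
Hence $\lambda=\lambda_r=\max_e\lambda_e$, and $C(a,b)\le m\lambda+\mu$ for all $a,b$.

Let $s\ge1$. Suppose that an $l$-valid form $xA+zZ$ with $x,z\ge0$ agrees with $f$ on two types $(a,s)$ and $(b,0)$. Then $x=\lambda_b$ and $zs=f(a,s)-\lambda_ba$. By \eqref{eq:basic}, with $W_0$ replaced by its outgoing messages if $s=1$, every code has $H(F)\le(mx+sz)\alpha=\alpha\,C(a,b)$. Together with Section~\ref{sec:ach}, this gives
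\begin{align}
\cB_m(\alpha,\infty)=\alpha\,C(a,b)=(m\lambda+\mu)\alpha.\label{eq:cert}
\end{align}
We exhibit such a form in each case.

\emph{The case $s=1$.} Apply Lemma~\ref{lem:valid}(b) to the last good cell $\tau_i$.

\emph{The case $s\ge2r$.} The cell $\tau'_{r-1}$ is good and the cell $\tau'_r$ is not. Lemma~\ref{lem:valid}(b) gives a form with $(a,b)=(0,r)$. Then \eqref{eq:cert} also shows that $\mu=s-1$.

\emph{The case $l=1$ and $2\le s<2r$.} Here $(r-1)r\le m<r(r+1)$. Let $\theta$ be uniform on $[0,1)$, and choose $\xi\in[r-1,r)$ so that $t=\lfloor\xi+\theta\rfloor$ satisfies $\E[t(t+1)]=m$. Put
\begin{align*}
w=t-\lfloor\xi-s/2+\theta\rfloor,\qquad a=\lfloor\xi-s/2\rfloor+1 .
\end{align*}
Since $s<2r$, we have $0\le a\le r\le m$. If $s$ is even, then $w=s/2$. If $s$ is odd, then $w$ equals $(s-1)/2$ or $(s+1)/2$, each with probability $1/2$. Pairing the two values in \eqref{eq:D} gives $2\,\E\Psi_{t,w}\le D$. By \eqref{eq:drop}, the form
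\begin{align*}
V=M-\frac2m\,\E\Psi_{t,w}
\end{align*}
is $1$-valid. Its coefficient of $M$ is $1-\E[t(t+1)]/m=0$, and its other coefficients are nonnegative. For every $\theta$, both $r$ and $a+w$ lie in $\{t,t+1\}$. So \eqref{eq:tight} and $\E w=s/2$ give $2\,\E\Psi_{t,w}(e,u)=e(e+u-1)$ on the types $(r,0)$ and $(a,s)$. Since $q_e=1-e/m$, the form $V$ agrees with $f$ on both.

\emph{The upper bound in \eqref{eq:sandwich}.} For any $s\ge0$, we have $H(W|S_L)\le s\alpha+H(W|S_L,W_G)$. The exposed nodes, with $U=W_G$ and one constant trusted node, form a repair system with $Z=0$ and $A\le m\alpha$. The form found for $s=1$ has $x=\lambda_b\le\lambda$. It therefore bounds the average of $H(W|S_L,W_G)$ by $m\lambda\alpha$. For $s=0$ we have $\mu=0$, so the two bounds coincide.

\subsection{Proof of Theorem~\ref{thm:belief}: The $\binom kl$ Constraints}
\subsubsection{Part (a)}
For $m=k$, the hypothesis implies that $\tau_{2t-2}$ is good and $\tau_{2t-1}$ is not. Their common types are $(t,0)$ and $(t,1)$. So \eqref{eq:cert} gives $\cB_k(\alpha,\infty)=\alpha\,C(t,t)$, which is \eqref{eq:value}.

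The hypothesis also gives $(t-1)^2l+t-1\le n\le t^2l+t$. Apply Theorem~\ref{thm:many} and \eqref{eq:lam} with all $n$ nodes exposed. They show that the symmetric code of layer size $t$ attains $\cB_n(\alpha,\infty)$. By Remark~\ref{rem:sym}, $\cB_n(\alpha,\infty)=\alpha\,C(t-1,t)$, with $C$ computed for $m=k$ and $s=1$. Finally,
\begin{align*}
C(t,t)-C(t-1,t)=\frac{t^2-t+1}t\,q_t-(t-1)q_{t-1},
\end{align*}
and substituting $q_t=q_{t-1}\,(1-l/(k-t+1))$ gives \eqref{eq:gap}.

\subsubsection{Part (b), unlimited bandwidth}
Since $k\ge l+1$ and (a) does not apply, there is a $t\ge1$ with
\begin{align*}
t^2l+t\le k\le(t^2+t+1)l+t .
\end{align*}
There is then an $l$-valid form $xA+zZ$ with $x,z\ge0$ that agrees with $f$ on $(t,1)$ and $(t+1,0)$. If the second inequality is strict, it comes from Lemma~\ref{lem:valid}(b) applied to $\tau_{2t-1}$. If it is an equality, the form is $V_l^{\tau_{2t}}$. Hence $\cB_k(\alpha,\infty)=\alpha\,C(t,t+1)$. By Remark~\ref{rem:sym}, this value is attained by the symmetric code of layer size $t+1$, which needs no trusted node. So $\cB_k(\alpha,\infty)=\cB_n(\alpha,\infty)$.

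\subsubsection{Part (b), $k\le3l+1$}
Here $t=1$, and the bound just proved reads $H(F)\le\binom{n-l}2\alpha/k$. Fix one wiretap set $L$. Apply Lemma~\ref{lem:order} with $t=1$ and $U=S_L$ to the $n-l$ nodes outside $L$. This gives $H(F)\le\binom{n-l}2\beta$. The symmetric code of layer size $2$ attains the smaller of the two bounds.

\subsubsection{Part (b), $l=1$}
Here $t(t+1)\le k$. Let $1\le i\le t$. Apply Lemma~\ref{lem:order} with parameter $i$ to the order $0,1,\dots,k$ and to its reverse, and add. As in Lemma~\ref{lem:psi}, the two terms of node $j$ sum to at most $H(S_j)$. Since $H(S_0)\le k\beta$,
\begin{align*}
i(i+1)M\le i(i-1)n\alpha+k\beta+D .
\end{align*}
Averaging \eqref{eq:basic} over the exposed nodes gives $H(F)\le M-D/k$. After substitution, $D$ has coefficient $1-i(i+1)/k\ge0$. Using $D\le k^2\beta$, we obtain
\begin{align}
i(i+1)H(F)\le i(i-1)n\alpha+k\big(n-i(i+1)\big)\beta.\label{eq:l1}
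\end{align}
For $i=2$ and all nodes exposed, this is \cite[Theorem~3]{Shao}.

Normalized by the file size, the symmetric code of layer size $b$ has
\begin{align*}
(\bar\alpha_b,\bar\beta_b)=\Big(\frac b{(b-1)(n-b)},\ \frac b{k(n-b)}\Big),
\end{align*}
and $\bar\beta_b$ increases with $b$. The case $i=1$ of \eqref{eq:l1} says that $\bar\beta\ge\bar\beta_2$. For $2\le i\le t$, equality holds in \eqref{eq:l1} at $b=i$ and $b=i+1$. So space sharing between these two codes is optimal for $\bar\beta_i\le\bar\beta\le\bar\beta_{i+1}$. For $\bar\beta\ge\bar\beta_{t+1}$, the unlimited-bandwidth bound gives $\bar\alpha\ge\bar\alpha_{t+1}$. Symmetric codes therefore attain the whole tradeoff, and $\cB_k(\alpha,\beta)=\cB_n(\alpha,\beta)$.

\begin{thebibliography}{99}
\bibitem{Dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
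\bibitem{Tian433} C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~967--975, 2014.
\bibitem{Tian26} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.
\bibitem{Layered} C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~1933--1947, 2015.
\bibitem{Pawar} S.~Pawar, S.~El~Rouayheb, and K.~Ramchandran, ``Securing dynamic distributed storage systems against eavesdropping and adversarial attacks,'' arXiv:1009.2556, 2010.
\bibitem{SRK} N.~B. Shah, K.~V. Rashmi, and P.~V. Kumar, ``Information-theoretically secure regenerating codes for distributed storage,'' arXiv:1107.5279, 2011.
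\bibitem{TACB} R.~Tandon, S.~Amuru, T.~C. Clancy, and R.~M. Buehrer, ``Towards optimal secure distributed storage systems with exact repair,'' arXiv:1310.0054, 2013.
\bibitem{Shao} S.~Shao, T.~Liu, C.~Tian, and C.~Shen, ``On the tradeoff region of secure exact-repair regenerating codes,'' arXiv:1701.03023, 2017.
\bibitem{Ye} F.~Ye, S.~Liu, K.~W. Shum, and R.~W. Yeung, ``On secure exact-repair regenerating codes with a single Pareto optimal point,'' arXiv:1805.02989, 2018.
\bibitem{EKM} A.~Elmahdy, M.~Kleckler, and S.~Mohajer, ``Secure determinant codes for distributed storage systems,'' arXiv:2201.00313, 2022.
\bibitem{Rawat} A.~S. Rawat, O.~O. Koyluoglu, N.~Silberstein, and S.~Vishwanath, ``Optimal locally repairable and secure codes for distributed storage systems,'' arXiv:1210.6954, 2012.
\bibitem{Goparaju} S.~Goparaju, S.~El~Rouayheb, R.~Calderbank, and H.~V. Poor, ``Data secrecy in distributed storage systems under exact repair,'' arXiv:1304.3156, 2013.
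\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp.~1440--1452, 1998.
\bibitem{Duursma} I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.
\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp.~2135--2157, 1984.
\end{thebibliography}
\end{document}
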